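\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\P{{\mathsf{P}}}
\def\S{{\mathcal S}}

\begin{document}
\title{Beyond Min-Plus Convolution: Adaptive Composition of Service Curves on Paths of Link Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduled link offers a flow a whole family of service curves, but the convolution theorems of the network calculus use one curve per link. We give a composition theorem that uses the entire families. It contains the statistical convolution theorem of Ghiassi-Farrokhfal, Liebeherr, and Burchard, with the same violation probability. For deterministic guarantees, it yields every network service curve that the families imply. For tandems of fluid $\Delta$-schedulers with one-hop cross traffic, the method gives an explicit end-to-end delay bound. On single-bottleneck paths, and on further paths with sufficiently small cross traffic bursts, this bound is the exact worst case for leaky-bucket traffic if all $\Delta\ge 0$. On such paths it also has the optimal decay rate for arbitrarily dependent traffic with exponentially bounded burstiness, for all finite $\Delta$. No convolution of input-independent per-link curves achieves this, even on two identical FIFO links. When $\Delta$ takes both signs and zero rates are allowed, computing the worst-case delay is NP-hard.
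\end{abstract}

\section{Introduction}

The network calculus obtains the service of a path by convolving service curves of the nodes \cite{LBT}. For links that are shared through a scheduler, this step loses information. Consider $H$ First-in-First-Out (FIFO) links of capacity $C$, each carrying leaky-bucket cross traffic with burst $\sigma$ and rate $\rho$. For a through flow with burst $\sigma_0$ and rate below $C-\rho$, the best convolution gives the delay bound \cite{Fidler03,Lenzini05}
\[
\frac{H\sigma}{C}+\sigma_0\min\Bigl\{\frac HC,\frac1{C-\rho}\Bigr\}\,.
\]
We will see that the true worst-case delay is
\[
\frac{H\sigma}{C}+\sigma_0\,\frac{1-(\rho/C)^H}{C-\rho}\,,
\]
which is smaller for every $H\ge2$. For random traffic, the same discrepancy appears in the exponent of the delay distribution. One may therefore ask what should take the place of the convolution.

Our starting point is the work of Ghiassi-Farrokhfal, Liebeherr, and Burchard \cite{GLB}. Their main theorem is a statistical convolution theorem that sharpens the one in \cite{CBL}. They apply it to $\Delta$-schedulers \cite{LGB}, a class that includes FIFO, static priority, and Earliest-Deadline-First. Their deterministic backlog bound is exact when all $\Delta\ge0$. They conjecture that optimizing the free parameters $\theta_1,\dots,\theta_H$ of the per-node curves gives an equally good delay bound.

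This paper lets $\theta_h$ depend on the instant at which the guarantee of node $h$ is invoked. The resulting composition theorem contains \cite[Theorem~1]{GLB}, has a converse, and for some families reduces a delay bound by a factor $H$. For $\Delta$-schedulers, the method gives exact worst-case delays when all $\Delta\ge0$, and optimal decay rates of the delay when all $\Delta$ are finite. Both statements require that the residual link rates have a single valley along the path, or else that a condition on the bursts holds. Homogeneous paths and all two-node paths are covered. For finite $\Delta$, we also determine the worst-case backlog tail on every path, up to a constant factor. The conjecture of \cite{GLB} turns out to fail on every homogeneous FIFO path with $H\ge2$. The accuracy that it predicts is reached there once the parameters are allowed to vary.

The closest earlier work concerns deterministic FIFO networks. The family of FIFO service curves is due to Cruz \cite{Cruz98}. Choosing its parameter separately for each time scale is a known way to obtain the output envelope of one node \cite{LBT,Cholvi}, and we carry this idea over to network service curves. The optimized convolution is known to be loose in some tandems \cite{Bisti}. Bouillard and Stea \cite{BS} compute exact delays for FIFO service curve nodes by a mixed-integer program of exponential size. The later methods of \cite{Bouillard20,Scheffler} account for link rates and give upper bounds. These works treat more general topologies than ours, but not other schedulers or random traffic, and to our knowledge they do not contain the exact formulas derived here. On the statistical side, the bounds of \cite{BNS,Bouillard22} gain their accuracy from independence, which we do not assume. The growth of delays with $H$ is studied in \cite{BLC}; our statistical optimality results are for a fixed path.

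Sec.~\ref{sec:calculus} presents the composition theorem. In Sec.~\ref{sec:delta} we construct a network service curve for $\Delta$-schedulers, and in Sec.~\ref{sec:bounds} we derive performance bounds from it. Sec.~\ref{sec:tight} contains lower bounds, the limits of convolution, and the hardness result. Sec.~\ref{sec:eval} gives a numerical example, and Sec.~\ref{sec:concl} concludes.

\section{Network Calculus Framework}
\label{sec:calculus}

\subsection{Traffic and Service}

Arrivals $A$, departures $D\le A$, and service curves are finite nondecreasing functions that vanish for $t\le0$. If a formula for a service curve is not monotone, we read it as its largest nondecreasing minorant. We write $[x]_\pm=\max\{\pm x,0\}$, use $I$ for indicator functions, and set
\[
f*g(t)=\inf_{y\ge0}\{f(t-y)+g(y)\}\,.
\]
The backlog is $B(t)=A(t)-D(t)$, and the delay is $W(t)=\inf\{s\ge0\mid D(t+s)\ge A(t)\}$. A node offers the {\em statistical service curve} $\S(\cdot\,;\sigma)$ with bounding function $\eps(\sigma)$ if
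\[
\P\bigl(D(t)<A*\S(t;\sigma)\bigr)\le\eps(\sigma)\qquad\text{for all }t\ge0\,.
\]
The curve is {\em deterministic} if it is never violated.

Let $A[s,t]$ denote the traffic that arrives in the closed interval $[s,t]$, with $A[s,t]=0$ for $t<s$. A flow conforms to the {\em leaky bucket} $(\sigma,\rho)$ if $A[s,t]\le\sigma+\rho(t-s)$ for all $s\le t$. It has {\em exponentially bounded burstiness} (EBB) \cite{YS} with parameters $(\rho,\alpha,M)$ if
\begin{equation}\label{eq:ebb}
\P\bigl(A[s,t]>\rho(t-s)+\sigma\bigr)\le Me^{-\alpha\sigma}
\end{equation}
for all $s\le t$ and $\sigma\ge0$. Using half-open intervals gives the same definitions, by a limit. We take $M\ge1$, so that Eq.~\eqref{eq:ebb} also holds for $\sigma<0$. As in \cite{GLB}, the bounds are stationary but the traffic need not be.

\subsection{An Adaptive Composition Theorem}

Consider $H$ nodes in series, with input $D_0=A$ and with output $D_h$ at node $h$. Node $h$ offers each curve of a family $\{\S_h^\theta(\cdot\,;\sigma)\}_{\theta\in\Theta_h}$ with bounding function $\eps_h(\sigma)$, for $\sigma\ge0$. Curves and bounding functions are nonincreasing in $\sigma$. The guarantee is assumed for each $\theta$ separately, not for all $\theta$ on one event.

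Fix $\sigma_1,\dots,\sigma_H\ge0$, and $\gamma_h,\tau_h>0$ for $h<H$. For $h<H$, let $\langle x\rangle_h$ be the smallest multiple of $\tau_h$ that exceeds $x$. Put $\langle x\rangle_H=x$ and $\gamma_H=0$. Given a candidate curve $\S$ and a time $t\ge0$, define for $x\ge0$
\begin{align}
G_0(x)&=\S(\min\{x,t\})\,,\notag\\
G_h(x)&=\inf_{\theta\in\Theta_h}\ \sup_{y\ge0}\Bigl\{G_{h-1}\bigl(\langle x\rangle_h+y\bigr)-\S_h^\theta\bigl(y;\sigma_h+\gamma_h\langle x\rangle_h\bigr)\Bigr\}\,.\label{eq:G}
\end{align}
Let $G_h^\circ$ be defined in the same way, but with $\langle x\rangle_h=x$ and $\gamma_h=0$ at all nodes. All these functions take values in $[0,\S(t)]$.

\begin{theorem}[\bf Adaptive Composition]\label{thm:comp}
With the above assumptions, the following hold.
\begin{enumerate}
\item[(a)] If $G_H(0)=0$, then
\[
\P\bigl(D_H(t)<A*\S(t)\bigr)\le\eps_{\rm net}:=\eps_H(\sigma_H)+\sum_{h<H}\frac1{\gamma_h\tau_h}\int_{\sigma_h}^\infty\eps_h(y)\,dy\,.
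\]
\item[(b)] Select one member $\S_h$ of each family, and assume that $\S_h(\cdot\,;\sigma_h+y)\ge\S_h(\cdot\,;\sigma_h)-y$ for $h<H$ and $y\ge0$. Then the curve
\begin{equation}\label{eq:old}
\S(x)=\Bigl[\S_1(\cdot\,;\sigma_1)*\dots*\S_H(\cdot\,;\sigma_H)\Bigl(x-\sum_{h<H}\tau_h\Bigr)-\sum_{h<H}\gamma_hx\Bigr]_+
\end{equation}
satisfies $G_H(0)=0$ for every $t$.
\item[(c)] If $G^\circ_H(0)>0$, there are an input and nodes with the given guarantees such that $D_H(t)<A*\S(t)$ with probability $\min\{1,\eps_1(\sigma_1),\dots,\eps_H(\sigma_H)\}$.
\item[(d)] For deterministic families, $\S$ is a service curve of every path with these guarantees if and only if $G_H^\circ(0)=0$ for every $t$.
\end{enumerate}
\end{theorem}

Eq.~\eqref{eq:old} and $\eps_{\rm net}$ are the network service curve and the bounding function of \cite[Theorem~1]{GLB}. Thus (a) and (b) recover that theorem, and the freedom to choose $\theta$ anew for each $x$ costs nothing in probability. Part (c) is a converse of (a), up to the discretization and the union bound, both of which we take from \cite{CBL,GLB}.

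The gain can be large. Let every node offer two deterministic curves. The curve $\S'$ equals $1$ on $(0,1]$, the curve $\S''$ equals $H$ on $(0,H]$, and both equal $H+1$ afterwards. Any convolution of $H$ of these curves is at most $H$ at time $H$. For a flow that sends $H+1$ units in total, its delay bound is therefore at least $H$. Now test $\S=\S'$, using $\S'$ at $x=0$ and $\S''$ at $x>0$. By induction, $G_h^\circ\le\S'$ for all $h$. So the whole path offers $\S'$, and the delay is at most~$1$.

\begin{IEEEproof}
(a) Fix $\nu>0$. For each $h<H$ and each $z\in\{\tau_h,2\tau_h,\dots\}$, choose a $\theta$ that attains the infimum in Eq.~\eqref{eq:G} for $\langle x\rangle_h=z$ to within $\nu$. Do the same for $h=H$ and $z=0$. These choices are not random. Hence the probability that any of the inequalities
\[
D_h(t-z)\ge D_{h-1}*\S_h^\theta(t-z;\sigma_h+\gamma_hz)
\]
fails is at most $\eps_H(\sigma_H)+\sum_{h<H}\sum_{k\ge1}\eps_h(\sigma_h+k\gamma_h\tau_h)\le\eps_{\rm net}$.

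Suppose that none fails, and let $m=A*\S(t)$. We claim that
\[
D_h(t-x)\ge m-G_h(x)-h\nu
\]
for all $x\ge0$ if $h<H$, and for $x=0$ if $h=H$. For $h=0$ this follows from the definition of $m$. In the inductive step, with $z=\langle x\rangle_h$,
\[
D_h(t-x)\ge D_h(t-z)\ge\inf_{y\ge0}\bigl\{m-G_{h-1}(z+y)-(h-1)\nu+\S_h^\theta(y;\sigma_h+\gamma_hz)\bigr\}\,,
\]
which is at least $m-G_h(x)-h\nu$. Thus $\P(D_H(t)<m-H\nu)\le\eps_{\rm net}$. Let $\nu\downarrow0$.

(b) Inserting the selected curves into Eq.~\eqref{eq:G} gives
\[
G_H(0)\le\sup_{y_1,\dots,y_H\ge0}\Bigl\{\S(z)-\sum_{h}\S_h(y_h;\sigma_h+\gamma_hz_h)\Bigr\}\,,
\]
where $z_H=0$, $z_h=\langle z_{h+1}+y_{h+1}\rangle_h$, and $z=z_1+y_1$. We have $z_h\le z\le\sum_k y_k+\sum_{k<H}\tau_k$. The sum in braces is nonnegative and at least $\sum_h\S_h(y_h;\sigma_h)-\sum_{h<H}\gamma_hz$. It is therefore at least $\S(z)$.

(c) Let $A(s)=\S(t)-\S(t-s)$ for $s\ge0$, so that $A*\S(t)=\S(t)$. On an event with the stated probability, let every node produce
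\[
D_h=\sup_\theta\, D_{h-1}*\S^\theta_h(\cdot\,;\sigma_h)\,.
\]
Otherwise let $D_h=D_{h-1}$. Guarantees with $\sigma\ge\sigma_h$ always hold. Those with $\sigma<\sigma_h$ fail with probability at most $\eps_h(\sigma_h)\le\eps_h(\sigma)$. On the event, induction gives $D_h(t-x)=\S(t)-G_h^\circ(x)$ for all $x\ge0$, and so $D_H(t)<\S(t)$.

(d) Deterministic guarantees hold at all times and for all $\theta$. The induction in (a) then needs no grid and applies to $G_h^\circ$. For necessity, use the construction in (c) with probability one.
\end{IEEEproof}

\section{Paths of $\Delta$-Schedulers}
\label{sec:delta}

\subsection{$\Delta$-Schedulers}

We use the network of \cite{GLB}. A through flow $A_0=D_0$ traverses $H$ work-conserving fluid links with capacities $C_h$. Link $h$ also carries a cross flow $A_c^h$, which then leaves the path. From here on, arrival functions are left-continuous. At link $h$, cross traffic that arrives at time $v$ gets the tag $v$, and through traffic that arrives at time $u$ gets the tag $u+\Delta_h$, where $\Delta_h\in[-\infty,\infty]$. Smaller tags are served first, ties go to the cross flow, and each flow is served in its order of arrival. FIFO is the case $\Delta_h=0$.

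The through flow has rate $\rho_0>0$ and the cross flows have rates $\rho_h>0$. We set
\[
R_h=C_h-\rho_h\,,\qquad p_h=\rho_h/C_h\,,\qquad R_*=\min_hR_h\,,
\]
and assume $\rho_0<R_*$. We will often use the function
\[
F_h(\beta,v)=\min\{\beta,\ (1-p_h)\beta+p_hv\}\,.
\]
It is nondecreasing in $v$, strictly increasing in $\beta$ when $v>-\infty$, and satisfies $F_h(\beta+c,v+c)=F_h(\beta,v)+c$.

For $x>0$, let $T_h(x)=\inf\{t\mid D_h(t)\ge x\}$. We say that {\em bit $x$} reaches link $h$ at time $T_{h-1}(x)$ and leaves it at time $T_h(x)$. We drop the index of link parameters when only one link is involved. Part (a) of the next lemma is the busy period argument behind the service curves of \cite{Cruz98,LGB}.

\begin{lemma}[\bf One Link]\label{lem:link}
(a) If $u=T_{h-1}(x)\le t<T_h(x)$, there is an $s\le u$ such that the link is busy throughout $(s,t)$ and, with $y=D_{h-1}(s)\le x$,
\[
C(t-s)<x-y+A_c\bigl[s,\min\{t,u+\Delta\}\bigr]\,.
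\]
(b) Let $\Delta>-\infty$, $0\le y<x$, and $s\le u\le T_{h-1}(x)$. Suppose that no bit above $y$ reaches the link before time $s$. Suppose that the cross traffic includes a burst $\sigma$ at time $s-[\Delta]_-$, followed by arrivals at rate $\rho$ until time $u+\Delta$. Then
\[
T_h(x)\ge F\Bigl(s+\frac{x-y+\sigma}{R},\ u+[\Delta]_+\Bigr)-[\Delta]_-\,.
\]
\end{lemma}

\begin{IEEEproof}
(a) Call the through bits up to $x$ and the cross traffic that arrives by time $u+\Delta$ relevant. Relevant traffic takes precedence over all other traffic. Let $s\le u$ be the last time at which all earlier relevant arrivals have been transmitted. It exists by left-continuity. During $(s,t)$ the link transmits relevant traffic at rate $C$, and some is left at time $t$. The right-hand side counts the relevant arrivals in $[s,t]$.

(b) Let $t=T_h(x)$ and $s'=s-[\Delta]_-$. Consider the burst and the subsequent cross traffic that arrives before $\min\{t,u+\Delta\}$. Each of these bits arrives before $t$ and takes precedence over the through bits just below $x$. It is therefore transmitted during $[s',t]$, as are the through bits in $(y,x]$. Hence
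\[
C(t-s')\ge x-y+\sigma+\rho\bigl(\min\{t,u+\Delta\}-s'\bigr)\,.
\]
For $\Delta\ge0$, the two cases of the minimum give the two terms of $F$. For $\Delta<0$ the minimum is $u+\Delta$, and we obtain the second term.
\end{IEEEproof}

\subsection{A Network Service Curve for the Path}

For these links, it is easier to carry out the adaptive composition with the time and traffic axes interchanged. We bound the time $a_h(x)$ at which bit $x$ of a burst leaves link $h$. Given $\sigma_1,\dots,\sigma_H\ge0$, set $a_0(x)=0$ for $x\ge0$, and
\begin{align}
\beta_h(x)&=\max_{0\le y\le x}\Bigl\{a_{h-1}(y)+\frac{x-y+\sigma_h}{R_h}\Bigr\}\,,\notag\\
a_h(x)&=\max\Bigl\{F_h\bigl(\beta_h(x),\,a_{h-1}(x)+\Delta_h\bigr),\ \max_{0\le y\le x}\Bigl\{a_{h-1}(y)+\frac{x-y}{C_h}\Bigr\}\Bigr\}\,.\label{eq:a}
\end{align}
The role of the parameter $\theta_h$ of \cite{GLB} is now played by $a_h(x)-a_{h-1}(x)$, which depends on the bit. We also define
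\begin{equation}\label{eq:kappa}
\theta_h^*=\min\Bigl\{\frac{\sigma_h}{R_h},\frac{[\sigma_h+\rho_h\Delta_h]_+}{C_h}\Bigr\}\,,\qquad
\kappa_0=0\,,\qquad\kappa_h=\kappa_{h-1}+\frac{[1-R_h\kappa_{h-1}]_+}{C_h}\,.
\end{equation}
The latencies $\theta_h^*$ are those of \cite{GLB}. Written for $1/\kappa_h$, the last recursion is the known formula for the output rate of a constant-rate flow at a FIFO link \cite{GL09}.

\begin{lemma}[\bf Solving the Recursion]\label{lem:a}
(a) The function $a_h$ is nondecreasing, has Lipschitz constant $1/\min_{k\le h}R_k$, and satisfies $a_h(0)=\sum_{k\le h}\theta_k^*$. If $\sigma_h+\rho_h\Delta_h\ge0$, the second term in Eq.~\eqref{eq:a} can be omitted.

(b) Let $v_h(x)=\min\{a_h(x),a_{h-1}(x)+\Delta_h\}$. For $0\le y\le x$ and $s\le a_{h-1}(y)$,
\begin{equation}\label{eq:key}
C_h\bigl(a_h(x)-s\bigr)-(x-y)\ge\bigl[\sigma_h+\rho_h(v_h(x)-s)\bigr]_+\,.
\end{equation}

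(c) If $-\sigma_h/\rho_h\le\Delta_h\le\sigma_h/R_h$ for all $h$, then
\begin{equation}\label{eq:linear}
a_H(x)=\kappa_Hx+\sum_{h=1}^H\frac{\sigma_h+\rho_h\Delta_h}{C_h}\,.
\end{equation}

(d) On a homogeneous path, $\kappa_H=(1-p^H)/R$, and for every $\Delta\ge0$,
\[
a_H(x)=H\theta^*+\frac1R\min\Bigl\{x,\ (1-p^H)\bigl(x+\rho\,[\Delta-\sigma/R]_+\bigr)\Bigr\}\,.
\]
\end{lemma}

\begin{IEEEproof}
(a) If $a$ has slopes in $[0,L]$, then $\max_{y\le x}\{a(y)+(x-y)/r\}$ has slopes in $[0,\max\{L,1/r\}]$. Minima, maxima, and convex combinations preserve such bounds. The value at $0$ is read off Eq.~\eqref{eq:a}. If $\sigma+\rho\Delta\ge0$, both terms of $F$ are at least $a_{h-1}(y)+(x-y)/C$ for each $y\le x$.

(b) The left-hand side is nonnegative by the second term of Eq.~\eqref{eq:a}. By the first term, either $R(a_h(x)-s)\ge x-y+\sigma$, or $C(a_h(x)-s)\ge x-y+\sigma+\rho(a_{h-1}(x)+\Delta-s)$. Each alternative gives the claim.

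(c) If $a_{h-1}(x)=\ell+\kappa_{h-1}x$, then $\beta_h(x)=\ell+\sigma/R+\max\{\kappa_{h-1},1/R\}x$. This is at least $a_{h-1}(x)+\Delta$. So $F$ equals its second term, which is $\ell+(\sigma+\rho\Delta)/C+\kappa_hx$.

(d) Here $\kappa_h=1/C+p\kappa_{h-1}$, and (c) covers $\Delta\le\sigma/R$. For larger $\Delta$, note that the maximum in $\beta_h$ is attained at $y=0$, by (a). Thus $w_h=a_h(x)-a_h(0)$ satisfies $w_0=0$ and $w_h=\min\{x/R,\ x/C+p(w_{h-1}+\Delta-\sigma/R)\}$. The formula follows by induction.
\end{IEEEproof}

Now let the cross flows be EBB with parameters $(\rho_h,\alpha_h,M_h)$, and allow arbitrary dependence among all flows. Set
\[
g=\frac{R_*-\rho_0}2\,,\quad\gamma=\frac g{H+1}\,,\quad
K_h(b)=e^2M_h\Bigl(2+\frac{\rho_h}{\gamma}+\frac{\alpha_h\rho_hb}{R_*}\Bigr)\Bigl(2+\frac{\rho_h}{g}+\frac{\alpha_h\rho_hb}{R_*}\Bigr)\,.
\]

\begin{theorem}[\bf Network Service Curve]\label{thm:net}
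For all $b,\sigma_1,\dots,\sigma_H\ge0$, the path offers the statistical service curve
\[
\S_b(t)=\bigl(b+(\rho_0+\gamma)(t-a_H(b))\bigr)\,I_{t>a_H(b)}
\]
with bounding function $\sum_{h=1}^HK_h(b)e^{-\alpha_h\sigma_h}$. If the cross flows conform to the leaky buckets $(\sigma_h,\rho_h)$, then $\S_b$ with $\gamma=0$ is a deterministic service curve.
\end{theorem}

The latency $a_H(b)$ is computed with the true rates $C_h$ and $R_h$. The statistical curve of \cite{GLB} uses the reduced rates $C_h-(H-1)\gamma$ and $R_h-H\gamma$. To avoid this reduction, we run the induction of Theorem~\ref{thm:comp} directly on sample paths, and place the union bound on the cross traffic.

\begin{IEEEproof}
Let $r_h=\rho_0+(h+1)\gamma$, so that $r_h\le R_*-g$ for $0\le h\le H$. For $x<0$, put $a_h(x)=a_h(0)+x/r_h$, and define $v_h(x)$ as before. Then $a_h\ge a_{h-1}$ everywhere.

Fix $t$ and let $m=A_0*\S_b(t)$. We may assume $m>0$. Move the time origin to the nonrandom point $t-a_H(b)$, and subtract $m-b$ from all bit numbers. By the definition of $m$, every bit $x\le b$ then satisfies $T_0(x)\le a_0(x)$. The service guarantee holds if $T_H(b)\le a_H(b)$. Otherwise, there is a first link $h$ at which $T_h(x)>a_h(x)$ for some bit $x\le b$.

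{\em Step 1: The cross traffic at this link is large.} Write
\[
\ell=a_{h-1}(0)\,,\quad r=r_{h-1}\,,\quad q=[x]_-/r\,,\quad u=\ell-q\,,\quad v=v_h(x)\,.
\]
Lemma~\ref{lem:link}(a), applied at time $a_h(x)$, gives $s\le a_{h-1}(x)$ and $y\le x$ with
\[
A_c[s,v]>\Psi:=C(a_h(x)-s)-(x-y)\,.
\]
The bits in $(y,x]$ do not arrive before $s$, and so $s\le a_{h-1}(y)$ by continuity. We claim that
\begin{equation}\label{eq:psi}
\Psi\ge[\sigma+\rho(v-s)]_++\gamma q+g[u-s]_+\,.
\end{equation}
If $s>u$, then $x\ge y>0$, and this is Eq.~\eqref{eq:key}. If $s\le u$, then $\min\{x,0\}-y\le r(u-s)$, which gives
\[
\Psi\ge C(a_h(x)-u)-[x]_++(C-r)(u-s)\,.
\]
Since $C-r\ge\rho+g$, it remains to show that
\[
C(a_h(x)-u)-[x]_+\ge[\sigma+\rho(v-u)]_++\gamma q\,.
\]
For $x\ge0$, this is Eq.~\eqref{eq:key} with $y=0$ and $s=\ell$. For $x<0$, let $\zeta=\gamma q/r_h$. Then $a_h(x)-u=\theta^*+\zeta$ and $v-u\le\min\{\theta^*,\Delta\}+\zeta$. Eq.~\eqref{eq:key} at $x=y=0$ and $s=\ell$ says that $C\theta^*\ge[\sigma+\rho\min\{\theta^*,\Delta\}]_+$. Adding $C\zeta\ge\rho\zeta+\gamma q$ proves the claim.

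In particular $A_c[s,v]>0$, so that $s\le v$, and
\begin{equation}\label{eq:bad}
A_c[s,v]>\sigma+\rho(v-s)+\gamma q+g[\ell-q-s]_+\,.
\end{equation}
The argument so far also works with $\gamma=g=0$. A leaky bucket excludes Eq.~\eqref{eq:bad}, which proves the deterministic statement.

{\em Step 2: Union bound.} We bound the probability that Eq.~\eqref{eq:bad} holds for some $x\le b$ and some $s\le\min\{a_{h-1}(x),v\}$. Let $\tau=1/(\alpha\rho)$. Consider a nonrandom cell of pairs $(x,s)$ on which $s$ and $v$ each vary by at most $\tau$, and on which the last two terms of Eq.~\eqref{eq:bad} add up to at least $z$. Apply Eq.~\eqref{eq:ebb} to the smallest closed interval that contains all its intervals $[s,v]$. This shows that the cell contributes at most $e^2Me^{-\alpha\sigma}$ times the weight $e^{-\alpha z}$. We add up the weights, using $\sum_{i\ge0}e^{-ci}\le1+1/c$ and writing $n=b/(R_*\tau)$.

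For $0\le x\le b$, Lemma~\ref{lem:a}(a) shows that $1+n$ intervals of length $\tau$ suffice for the values of $v$, and likewise for the values $s\ge\ell$. The range $i\tau\le\ell-s<(i+1)\tau$ has weight $e^{-gi/\rho}$. The total is at most $(1+n)(2+n+\rho/g)$.

For $x<0$, the time $v$ is a $1$-Lipschitz function of $q$, and $\ell-s\ge q$. We use the cells $j\tau\le q<(j+1)\tau$, $(i+j)\tau\le\ell-s<(i+j+1)\tau$, for $i,j\ge0$. Their weights are $e^{-\gamma j/\rho}e^{-g[i-1]_+/\rho}$, with total at most $(1+\rho/\gamma)(2+\rho/g)$.

The two totals add up to at most $K_h(b)/(e^2M_h)$. Summing over $h$ completes the proof.
\end{IEEEproof}

\section{Delay, Backlog, and Output Bounds}
\label{sec:bounds}

Let the through flow be EBB with parameters $(\rho_0,\alpha_0,M_0)$. Denote its end-to-end delay and backlog by $W_{\rm net}$ and $B_{\rm net}$, and set
\[
\eps(b)=eM_0\Bigl(1+\frac{\rho_0}\gamma\Bigr)e^{-\alpha_0\sigma_0}+\sum_{h=1}^HK_h(b)e^{-\alpha_h\sigma_h}\,,\qquad
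b_{\rm net}=\sigma_0+\rho_0\sum_{h=1}^H\theta_h^*\,.
\]

\begin{theorem}[\bf End-to-end Bounds]\label{thm:bounds}
For all $\Delta_h\in[-\infty,\infty]$, all $\sigma_0,\dots,\sigma_H\ge0$, and all $s\le t$:

\smallskip
\noindent$\bullet$ {\sc Delay:}\quad $\P\bigl(W_{\rm net}(t)>a_H(\sigma_0)\bigr)\le\eps(\sigma_0)$;

\smallskip
\noindent$\bullet$ {\sc Backlog:}\quad $\P\bigl(B_{\rm net}(t)>b_{\rm net}\bigr)\le\eps(0)$;

\smallskip
\noindent$\bullet$ {\sc Output:}\quad $\P\bigl(D_H(t)-D_H(s)>b_{\rm net}+\rho_0(t-s)\bigr)\le\eps(0)$.

\smallskip
\noindent If all flows conform to the leaky buckets $(\sigma_h,\rho_h)$, these bounds are never violated.
\end{theorem}

The deterministic backlog and output bounds agree with \cite{GLB}. What is new is the delay bound, and the validity of the deterministic formulas for EBB traffic without any change of rates. On a homogeneous path with $\sigma_0$ fixed, the prefactors add up to $O(H^2)$, against at least order $H^3$ in \cite[Theorem~2]{GLB}. Since $K_h(\sigma_0)$ grows quadratically in $\sigma_0$, we do not claim a smaller statistical bound for every parameter value.

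\begin{IEEEproof}
Fix $u^*\le t$. A union bound over cells of length $1/(\alpha_0\rho_0)$ shows that
\[
A_0(t)-A_0(u)\le\sigma_0+\rho_0(t-u)+\gamma(u^*-u)\qquad\text{for all }u\le u^*\,,
\]
except with probability $eM_0(1+\rho_0/\gamma)e^{-\alpha_0\sigma_0}$. For $u^*=t$, this inequality gives $A_0*\S_{\sigma_0}(t+a_H(\sigma_0))\ge A_0(t)$, and Theorem~\ref{thm:net} yields the delay bound. For $u^*=s-a_H(0)$ and $b=0$, it gives $A_0*\S_b(s)\ge A_0(t)-b_{\rm net}-\rho_0(t-s)$. Theorem~\ref{thm:net} then bounds $A_0(t)-D_H(s)$. This yields the output bound and, for $s=t$, the backlog bound. For leaky buckets, take $\gamma=0$.
\end{IEEEproof}

\smallskip
The deterministic delay bound is never worse than the optimized bound of \cite{GLB}. The latter has the form $X+\sum_h\theta_h$ with $X,\theta_h\ge0$. Its constraints imply
\[
U_h:=C_h\theta_h-\sigma_h-\rho_h\min\{\theta_h,\Delta_h\}\ge0\,,\quad C_h(X+\theta_h)\ge\sigma_0\,,\quad R_hX+U_h\ge\sigma_0\,.
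\]
Let $\sigma_0>0$ and $k=X/\sigma_0$. Interpolation gives $C_h(kx+\theta_h)\ge x$ and $R_hkx+U_h\ge x$ on $[0,\sigma_0]$. Suppose that $a_{h-1}(x)\le\ell+kx$ on this interval. Then $\beta_h(x)\le\ell+kx+(\sigma_h+U_h)/R_h$, and both terms of Eq.~\eqref{eq:a} are at most $\ell+kx+\theta_h$. Here we use the first term of $F_h$ if $\theta_h\le\Delta_h$, and the second otherwise. By induction, $a_H(\sigma_0)\le X+\sum_h\theta_h$.

\section{Tightness of the Bounds}
\label{sec:tight}

\subsection{Worst-case Delay}

Let all flows conform to leaky buckets, with $\sigma_0>0$. Let $W^*$ be the supremum of $W_{\rm net}(t)$ over all times and arrival scenarios. We say that the path has a {\em single bottleneck} if
\[
R_1\ge\dots\ge R_k\le\dots\le R_H\qquad\text{for some }k\in\{1,\dots,H\}\,.
\]
Let $a_h^+$ be given by Eq.~\eqref{eq:a} with each $\Delta_h$ replaced by $[\Delta_h]_+$.

\begin{theorem}[\bf Exact Delay]\label{thm:exact}
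Let $\Delta_h>-\infty$ for all $h$, and assume one of the following:
\begin{enumerate}
\item[(i)] The path has a single bottleneck.
\item[(ii)] All links have $\Delta_h\le\sigma_h/R_h$, and every link with $R_h\kappa_{h-1}>1$ has $\kappa_{h-1}\sigma_0>[\Delta_h]_++\sigma_h/\rho_h$.
\end{enumerate}
Then
\[
a_H^+(\sigma_0)-\sum_{h=1}^H[\Delta_h]_-\ \le\ W^*\ \le\ a_H(\sigma_0)\,.
\]
In particular, $W^*=a_H(\sigma_0)$ if all $\Delta_h\ge0$.
\end{theorem}

Condition (ii) permits any number of bottlenecks. For FIFO it holds whenever $\sigma_h/\rho_h\le\sigma_0/R_h$ at all links, for instance if $\sigma_h\le\sigma_0$ and $\rho_h\ge C_h/2$. If some $\Delta_h$ are negative but all $\sigma_h+\rho_h\Delta_h\ge0$, then $a_H=a_H^+-\sum_hp_h[\Delta_h]_-$. The gap in the theorem is then $\sum_h(1-p_h)[\Delta_h]_-$, the same latency gap that \cite{GLB} obtains for its backlog bound.

\begin{IEEEproof}
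The upper bound is Theorem~\ref{thm:bounds}. For the lower bound we write $a_h$ for $a_h^+$, and fix a small $\nu>0$ and $z=\sigma_0-\nu$. The through flow sends a burst $\sigma_0$ at time $0$. (Scenarios may be shifted so that no traffic arrives at negative times.) Then $W^*\ge T_H(\sigma_0)$.

(i) Let $y_h$ be the smallest maximizer of $f_h(y)=a_{h-1}(y)-y/R_h$ on $[0,\sigma_0]$. We first show that $y_1\le\dots\le y_H$. For $h\le k$, the function $f_h$ is nonincreasing by Lemma~\ref{lem:a}(a), and so $y_h=0$. For $k\le h<H$, we use
\[
a_h(x)-\frac x{R_h}=F_h\Bigl(\frac{\sigma_h}{R_h}+\max_{y\le x}f_h(y),\ f_h(x)+[\Delta_h]_+\Bigr)\,.
\]
The right-hand side is strictly smaller at any $x<y_h$ than at $y_h$. The function $f_{h+1}$ is obtained from it by adding the nondecreasing term $x(1/R_h-1/R_{h+1})$. Hence $y_{h+1}\ge y_h$.

Put $y_h'=\min\{y_h,z\}$, $y_0'=0$, and $\omega_h=h\nu/R_*+\sum_{j\le h}[\Delta_j]_-$. We construct cross traffic such that
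\[
T_h(x)\ge a_h(x)-\omega_h\qquad\text{for }y_h'<x\le\sigma_0\,.
\]
This holds for $h=0$. If it holds for $h-1$, then no bit above $y_h'\ge y_{h-1}'$ reaches link $h$ before $s=a_{h-1}(y_h')-\omega_{h-1}$. Let the cross flow send $\sigma_h$ at time $s-[\Delta_h]_-$ and continue at rate $\rho_h$. Apply Lemma~\ref{lem:link}(b) with $y=y_h'$ and $u=a_{h-1}(x)-\omega_{h-1}$. Since $f_h(y_h')\ge\max f_h-\nu/R_*$, the first argument of $F_h$ is at least $\beta_h(x)-\omega_{h-1}-\nu/R_*$. This gives the claim for $h$. Take $x=\sigma_0$ and let $\nu\downarrow0$.

(ii) Here $a_h(x)=a_h(0)+\kappa_hx$ by Lemma~\ref{lem:a}(c). Let $\omega_h=\sum_{j\le h}[\Delta_j]_-$. We maintain two properties: no bit leaves link $h$ before $a_h(0)-\omega_h$, and no bit above $z$ leaves it before $a_h(z)-\omega_h$. Let $s_1\le s_2$ be these two times for link $h-1$.

If $R_h\kappa_{h-1}\le1$, the maximum in $\beta_h$ is attained at $y=0$. The cross flow sends $\sigma_h$ at time $s_1-[\Delta_h]_-$ and continues at rate $\rho_h$. Both properties follow from Lemma~\ref{lem:link}(b) with $y=0$, $s=s_1$, and $u=s_1$ or $u=s_2$, respectively.

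If $R_h\kappa_{h-1}>1$, then $a_h=a_{h-1}+F_h(\sigma_h/R_h,[\Delta_h]_+)$. For $i=1,2$, the cross flow sends $\sigma_h$ at time $s_i-[\Delta_h]_-$ and continues at rate $\rho_h$ for a duration $[\Delta_h]_+$. The pause between the two episodes is $\kappa_{h-1}z-[\Delta_h]_+$. For small $\nu$ it exceeds $\sigma_h/\rho_h$, so the flow conforms to its leaky bucket. Apply Lemma~\ref{lem:link}(b) with $y=0$, $s=u=s_1$, and with $y=z$, $s=u=s_2$.

We conclude that $T_H(\sigma_0)\ge a_H(z)-\omega_H$, and let $\nu\downarrow0$.
\end{IEEEproof}

\subsection{Worst-case Tail Probabilities}

Fix a path and the EBB parameters of all flows. Let $\pi_W(x)$ and $\pi_B(x)$ be the suprema of $\P(W_{\rm net}(t)>x)$ and $\P(B_{\rm net}(t)>x)$ over all $t$ and all joint distributions of traffic with these parameters. Define $\lambda$ and $\mu$ by
\[
\frac1\lambda=\frac{\kappa_H}{\alpha_0}+\sum_{h=1}^H\frac1{\alpha_hC_h}\,,\qquad
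\frac1\mu=\frac1{\alpha_0}+\sum_{h=1}^H\frac{\rho_0}{\alpha_hC_h}\,.
\]

\begin{theorem}[\bf Optimal Decay Rates]\label{thm:tail}
Let all $\Delta_h$ be finite. There are constants $c,c'>0$, depending on the path and the EBB parameters, such that for all sufficiently large $x$,
\[
c\,e^{-\mu x}\le\pi_B(x)\le c'e^{-\mu x}\,,\qquad\pi_W(x)\le c'x^2e^{-\lambda x}\,.
\]
If the path has a single bottleneck, or if $\alpha_0<\alpha_h\rho_h\kappa_{h-1}$ at every link with $R_h\kappa_{h-1}>1$, then also $\pi_W(x)\ge c\,e^{-\lambda x}$.
\end{theorem}

\begin{IEEEproof}
Put $\sigma_h=\xi/\alpha_h$ for $0\le h\le H$. For large $\xi$, Eq.~\eqref{eq:linear} applies to $a_H$ and to $a_H^+$. Hence $a_H(\sigma_0)$ and $a_H^+(\sigma_0)$ both equal $\xi/\lambda+O(1)$, and $b_{\rm net}=\xi/\mu+O(1)$. The upper bounds follow from Theorem~\ref{thm:bounds}.

For the lower bounds, take a scenario that conforms to the leaky buckets $(\xi/\alpha_h,\rho_h)$. Play it with probability $e^{-\xi}$, and send nothing otherwise. The event in Eq.~\eqref{eq:ebb} is then impossible for $\sigma\ge\xi/\alpha_h$, and has probability at most $e^{-\xi}\le e^{-\alpha_h\sigma}$ for smaller $\sigma\ge0$. So this traffic is EBB.

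Under the additional hypotheses, Theorem~\ref{thm:exact} applies for large $\xi$ and provides a scenario with delay $\xi/\lambda-O(1)$. For the backlog, let $A_0(t)=\sigma_0+\rho_0t$ for $t>0$, and use Lemma~\ref{lem:link}(b) with $y=0$ and $u=s$ at each link, as in the scenario of \cite[Theorem~3]{GLB}. No through traffic departs before $a_H^+(0)-\sum_h[\Delta_h]_-$. At that time the backlog is $\xi/\mu-O(1)$.
\end{IEEEproof}

\subsection{Limits of Convolution}

Better per-node service curves cannot replace the adaptive composition. Call a deterministic service curve of link $h$ {\em input-independent} if it holds for all through arrivals and all cross traffic that conforms to $(\sigma_h,\rho_h)$. The curves used in \cite{GLB,LGB} are of this kind. The delay bound obtained from a curve $\S$ is the least $d$ with $\S(d+t)\ge\sigma_0+\rho_0t$ for all $t>0$.

\begin{theorem}[\bf Convolution Gap]\label{thm:gap}
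On a FIFO path with $\sigma_0>0$, the delay bound obtained from any convolution of input-independent curves $\S_1,\dots,\S_H$ is at least
\[
\bar\kappa\,\sigma_0+\sum_{h=1}^H\frac{\sigma_h}{C_h}\,,\qquad\text{where}\quad
\bar\kappa=\min_{X\ge0}\Bigl\{X+\sum_{h=1}^H\frac{[1-R_hX]_+}{C_h}\Bigr\}\,.
\]
\end{theorem}

On a homogeneous path, $\bar\kappa=\min\{H/C,1/R\}$, which exceeds $\kappa_H$ for every $H\ge2$. So no choice of constants $\theta_h$ makes the delay bound of \cite{GLB} exact there. For $p=1-1/H$, the ratio $\bar\kappa/\kappa_H$ tends to $e/(e-1)$. On two links with $C_1=R_2=1$ and $R_1=\rho_2=\eta$, we have $\kappa_2=1$ and $\bar\kappa\ge2-2\eta$. The ratio never exceeds $2$: for $X=\kappa_H$, the $h$-th summand is at most $\kappa_h-\kappa_{h-1}$. This last step is the threshold argument known from prophet inequalities \cite{SC}.

The gap carries over to EBB traffic. By the randomization in the previous proof, a curve that is violated with probability below $e^{-\xi}$, for all through arrivals and all EBB cross traffic, is input-independent for $\sigma_h=\xi/\alpha_h$. Likewise, an envelope of the through flow that is violated with probability below $e^{-\xi}$ must admit a burst $\xi/\alpha_0$. The decay rate obtained by convolving such curves is therefore at most the value of $\lambda$ with $\bar\kappa$ in place of $\kappa_H$. It can be too small by a factor arbitrarily close to~$2$.

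\begin{IEEEproof}
Let $\theta_h=\sup\{t\mid\S_h(t)=0\}$, which we may assume finite. We first show that
\begin{equation}\label{eq:cruz}
\S_h(t)\le C_ht-\sigma_h-\rho_h(t-\theta_h)\qquad\text{for }t>\theta_h\,.
\end{equation}
Take $0<m<\S_h(t)$ and $\theta_h<\theta'<t$. Let the input $A$ of the link consist of a burst $m$ at time $0$ and a burst $\S_h(t)$ at time $u=t-\theta'$. Let the cross flow send $\sigma_h$ at time $0$ and continue at rate $\rho_h$. Then $A*\S_h(t)\ge\min\{\S_h(t),m+\S_h(\theta')\}>m$. So part of the second burst has left by time $t$. Under FIFO this requires $C_ht\ge m+\sigma_h+\rho_hu$. Letting $m\uparrow\S_h(t)$ and $\theta'\downarrow\theta_h$ proves Eq.~\eqref{eq:cruz}. Letting $t\downarrow\theta_h$ also gives $C_h\theta_h\ge\sigma_h$.

The convolution vanishes below $\sum_h\theta_h$, and so a finite delay bound has the form $d=\sum_h\theta_h+X\sigma_0$ with $X\ge0$. Evaluate the convolution just above $d$. Give each $\S_j$ with $j\ne h$ an argument close to $\theta_j$ at which it vanishes, and give the remainder to $\S_h$. In the limit, Eq.~\eqref{eq:cruz} yields $\sigma_0\le C_h\theta_h-\sigma_h+R_hX\sigma_0$. Thus $C_h\theta_h\ge\sigma_h+\sigma_0[1-R_hX]_+$ for each $h$, and we sum over $h$.
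\end{IEEEproof}

\subsection{Hardness on General Paths}

Finding worst-case delays is known to be NP-hard in feed-forward networks with blind multiplexing \cite{BJT}. For $\Delta$-schedulers, a tandem with one-hop cross traffic is already hard. In this subsection we allow rates to be zero. For finite $\Delta$, this does not affect Lemma~\ref{lem:link}.

\begin{theorem}[\bf Hardness]\label{thm:np}
For paths with rational parameters, rates $\rho_h\ge0$, and finite $\Delta_h$ of either sign, it is NP-hard to decide whether $W^*$ is at least a given number.
\end{theorem}

\begin{IEEEproof}
We reduce from {\sc Partition} \cite{Karp}: given positive integers $c_1,\dots,c_n$ with even sum $2N$, decide whether a subset has sum $N$. Let $\delta=2N+1$ and $\eta=1/(4n)$. The through flow has $\sigma_0=1$ and $\rho_0=0$. The path has $H=n+2$ links:
\[
\begin{array}{l|cccc}
&C&\rho&\sigma&\Delta\\\hline
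\text{first link}&1/(8\delta)&0&0&0\\
\text{middle link }i&1/\eta&0&(\delta+c_i)/\eta&-\delta\\
\text{last link}&4/(10\delta)&3/(10\delta)&0&2\delta
\end{array}
\]
At the last link, $R=1/(10\delta)$ and $F(\beta,v)=\min\{\beta,(\beta+3v)/4\}$. We show that $W^*\ge10\delta+N$ if and only if a partition exists.

Suppose that $\sum_{i\in J}c_i=N$. Send the through burst at time $0$, so that $T_1(x)=8\delta x$. At middle link $i$, use Lemma~\ref{lem:link}(b) with $u=s$, taking $y=0$ if $i\in J$ and $y=1-\nu$ otherwise. Each use raises the lower bound on the times of the bits above $y$ by $c_i$. Hence no bit reaches the last link before time $N$, and bit $1$ does not reach it before $8\delta(1-\nu)+N$. One more application gives $T_H(1)\ge F(10\delta+N,\,10\delta+N-8\delta\nu)$. Let $\nu\downarrow0$.

For the converse, consider a bit that reaches middle link $i$ at time $u$. By Lemma~\ref{lem:link}(a), it is delayed there by at most $c_i+\eta$. Its total delay at the middle links is thus below $\delta$. Say that the link {\em hits} the bit if the delay exceeds $\eta$. In that case the lemma forces $s\le u-\delta$. Between time $u-\delta$ and the departure of the bit, the link then transmits more than $C\delta+1$ units, of which more than $C\delta$ are cross traffic. Since $\sigma<2C\delta$, a link cannot hit two bits for which these intervals are disjoint.

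Now suppose that some bit has an end-to-end delay above $t=10\delta+N-1/4$. Shift times and bit numbers so that it is bit $1$ and arrives at time $0$. All earlier bits $y$ lie in $(0,1]$ and satisfy $T_1(y)\le8\delta y$. Let $u=T_{H-1}(1)<9\delta$. Lemma~\ref{lem:link}(a) at the last link gives
\[
t<F\bigl(s+10\delta(1-y),\ u+2\delta\bigr)\,.
\]
The inequality is strict, so if $y<1$ we may increase $y$ slightly. In either case, $y$ is then a bit with $T_{H-1}(y)\ge s$. Let $P$ and $Q$ be the total delays of bits $y$ and $1$ at the middle links. Then $s\le8\delta y+P$ and $u\le8\delta+Q$, so that
\[
N-\tfrac14<F(P-2\delta y,\ u-8\delta)\le F(P,Q)\,.
\]
Since $P<\delta$, the first inequality implies $y<1/2$ and $u>7\delta$. So bit $y$ has left all middle links before time $5\delta$, and bit $1$ reaches the first of them after time $6\delta$. No link hits both. Let $c$ be the sum of the $c_i$ over the links that hit $y$. Then $P\le c+1/4$ and $Q\le2N-c+1/4$, which gives
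\[
N-\tfrac12<\min\bigl\{c,\ \tfrac12(3N-c)\bigr\}\,.
\]
As $c$ is an integer, $c=N$.
\end{IEEEproof}

\section{Evaluation}
\label{sec:eval}

We evaluate the formulas for FIFO links with the deterministic parameters of \cite{GLB}: $C=100$~Mbps, $\rho=88.5$~Mbps, $\rho_0=1.5$~Mbps, and $\sigma=\sigma_0=300$~Kb. The table lists end-to-end delays in milliseconds.

\begin{center}
\begin{tabular}{l|rrrr}
Number of links $H$&2&5&10&20\\\hline
Closed-form bound of \cite{GLB}&32.1&41.1&56.1&86.1\\
Best convolution (Theorem~\ref{thm:gap})&12.0&30.0&56.1&86.1\\
Exact worst case (Theorem~\ref{thm:exact})&11.7&26.9&48.4&83.8\\
Lower bound of \cite{GLB}&9.0&18.0&33.0&63.0
\end{tabular}
\end{center}

The gain over the best convolution is largest when $H$ is close to $C/R$. Beyond that point it equals $p^H\sigma_0/R$. Our result thus also shows that the upper bound of \cite{GLB} becomes exact as a homogeneous FIFO path grows, while its lower bound does not. For EBB flows with a common $\alpha$, the decay rates of the delay are inversely proportional to the entries of the second and third rows. At $H=10$, the optimal rate exceeds that of convolution by about $16\%$.

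\section{Conclusions}
\label{sec:concl}

Choosing a node's service curve separately for each instant costs nothing in violation probability. In the deterministic case, it extracts every network service curve that the per-node families imply. For $\Delta$-schedulers on single-bottleneck paths, and under a burst condition on other paths, this gives the exact worst-case delay for $\Delta\ge0$ and the optimal decay rate for finite $\Delta$. We have not determined the exact delay for negative $\Delta$, or for FIFO paths that meet neither condition. Theorem~\ref{thm:np} rules out an efficient exact method for all paths unless P${}={}$NP, but it leaves these two cases open.

\end{document}
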